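\documentclass[reqno,11pt,a4paper]{article}
\usepackage{amssymb,amsthm,amsmath,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}

\begin{document}
\title{A counting proof of the index rule for\\ M/G/$\infty$ polling systems with random visit times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Infinitely many servers travel together through a set of queues with Poisson arrivals, visiting each queue once per tour. The visit and switch-over times are independent random variables with finite means, unaffected by the customers, and each switch-over time is attached to the queue being left. Vlasiou and Yechiali showed that the expected number of customers served in a tour is maximal precisely when the queues are sorted by an index that does not involve the initial queue lengths. We prove this theorem by a single count, in which every customer who matters for the choice of order is assigned to a pair of queues. The proof needs no formula for the throughput of a queue, no result on the M/G/$\infty$ queue, and no interchange argument. The same count covers the system with a central point. It also shows that non-anticipating changes of order during a tour cannot raise the expected throughput of that tour.
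\end{abstract}

\section{Introduction}\label{s:intro}
In a polling system, several queues share a service facility that attends to them one at a time. The classical theory can be found in Takagi~\cite{takagi}, and applications are surveyed by Boon, van der Mei and Winands~\cite{boon}. One way to control such a system is to plan, at the start of each cycle, a Hamiltonian tour of the queues that is best for that cycle; see Browne and Yechiali~\cite{browne} and van der Wal and Yechiali~\cite{wal}.

Motivated by traffic lights, Vlasiou and Yechiali~\cite{vy} studied a facility with infinitely many servers whose visits last for random times, regardless of the queue lengths. Their main theorem \cite[Theorem~1]{vy} characterises by an index rule the tours with the largest expected throughput. Its proof has two stages. First, the throughput of each queue is expressed through binomial and Poisson variables, using the transient law of the M/G/$\infty$ queue, and the means are summed. Second, this sum is recomputed after two neighbouring queues are interchanged, and the results are compared.

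The second stage is an instance of Smith's ratio rule for single-machine scheduling~\cite{smith}. There it is well known that interchanges can be avoided by regrouping the objective as a sum over pairs of jobs; see, for example, Lindermayr and Megow~\cite[proof of Lemma~9]{lm} and Baba, Bampis and Mitropoulos~\cite[Appendix~F.3]{bbm}. The simplest proof that we can assemble from the literature therefore keeps the first stage of \cite{vy}, regroups the resulting formula by pairs, and optimises each pair.

In this note we dispense with the first stage and the regrouping as well, by assigning the \emph{customers} themselves to pairs of queues. A customer who joins one queue while the servers are attending or leaving another belongs to that pair. Each pair then yields a fixed multiple of the index of whichever member is visited later, and the theorem can be read off. All the M/G/$\infty$ behaviour is confined to the unassigned customers, whose contribution never has to be evaluated. The original argument is already elementary, and optimising pair by pair is not our idea. Our contribution is this direct count, together with its extension to orders chosen during the tour.

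Section~\ref{s:model} specifies the model. Section~\ref{s:order} proves the index rule, and then its counterpart for the system with a central point \cite[Theorem~2]{vy}. Section~\ref{s:dynamic}, which is not needed for these two proofs, treats orders chosen during the tour and closes with a discussion of related index rules.

\section{Model description and notation}\label{s:model}
The model is that of \cite{vy}. There are $N\geqslant 2$ queues, and queue $i$ is fed by a Poisson process of rate $\lambda_i$. A visit to queue $i$ lasts for a time $V_i$ and is followed by a switch-over time $D_i$. We call these two periods together \emph{leg} $i$. A \emph{tour} consists of the $N$ legs in some order, and $k\prec i$ means that leg $k$ comes before leg $i$, not necessarily immediately.

During a visit to queue $i$, every customer there has a server of his own, from the start of the visit or from his arrival, whichever is later. His service time is a copy of a random variable $B_i$ with a general distribution. He departs if this service is complete by the end of the visit. Otherwise he waits for the next tour, in which his service time is drawn afresh. The arrival processes and all service, visit and switch-over times are mutually independent. Put
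\begin{equation}\label{eq:index}
p_i=\p[B_i\leqslant V_i],\qquad t_i=\e[V_i]+\e[D_i],\qquad r_i=\frac{\lambda_i p_i}{t_i}.
\end{equation}
Thus $p_i$ is the probability that a customer who is waiting when the visit begins is served in it, $t_i$ is the mean length of leg $i$, and $r_i$ is the \emph{index} of queue $i$. As is implicit in \cite{vy}, we take $0<t_i<\infty$.

The tour begins in a given state $n=(n_1,\ldots,n_N)$, with $n_i$ customers in queue $i$. Its \emph{throughput} $\theta$ is the number of customers who depart during it. Throughout, the objective is $\e[\theta]$ for this one tour.

\section{Optimal order of the visits}\label{s:order}
Suppose that the order is selected at the start of the tour, with knowledge of $n$.

\begin{theorem}[Vlasiou and Yechiali]\label{th:main}
For every initial state $n$, a visiting order maximises $\e[\theta]$ if and only if the index
$$
r_i=\frac{\lambda_i p_i}{\e[V_i]+\e[D_i]}
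$$
is non-decreasing along it. In particular, the optimal orders do not depend on $n$.
\end{theorem}

It is observed in \cite{vy} that the order is irrelevant to the customers present initially. The proof begins by enlarging this group.

\begin{proof}
Call a customer of queue $i$ \emph{local} if he is present initially or arrives during leg $i$. As customers never compete for servers, the number of local customers served at queue $i$ is determined by $n_i$, by $V_i$, by their service times, and by the arrivals to queue $i$ timed from the start of leg $i$. The arrival process is homogeneous Poisson and independent of that starting time, so these data have the same joint law in every order. Hence the mean number $c$ of local customers served in the tour does not depend on the order. It is finite, being at most $\sum_i(n_i+\lambda_i t_i)$.

Every other customer joins some queue $i$ during some leg $k\neq i$; assign him to the pair $\{i,k\}$. Consider one pair, labelled so that $k\prec i$. Those who join queue $k$ during leg $i$ have missed their visit. Those who join queue $i$ during leg $k$ number $\lambda_i t_k$ on average and are all waiting when their visit begins. Given their number, each is served with probability $p_i$. The mean yield of the pair is therefore $\lambda_i t_k p_i=t_i t_k r_i$, and
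\begin{equation}\label{eq:count}
\e[\theta]\;=\;c+\sum_{k\prec i}t_i t_k\, r_i\;\leqslant\;c+\sum_{\{i,k\}}t_i t_k\max(r_i,r_k),
\end{equation}
where both sums have one term for each pair of distinct queues. The right-hand side does not depend on the order. Equality holds if and only if $r_k\leqslant r_i$ whenever $k\prec i$, and sorting the queues by their indices achieves this.
\end{proof}

\begin{remark}
The successes of different customers of queue $i$ are in general dependent, since they share the visit time $V_i$. This does no harm, because the proof only adds their probabilities.
\end{remark}

In words, only the later queue of a pair can profit from the time spent on the other one. Each pair thus prefers to have its larger index second, and sorting satisfies all pairs at once.

Vlasiou and Yechiali also consider a design with a central point. Leg $i$ then consists of a trip of length $E_i$ from that point to queue $i$, the visit $V_i$, and a return trip of length $R_i$. These times are independent of each other and of everything else. The tour covers a set $J$ of queues that is fixed at its start; in \cite{vy}, $J=\{i:n_i>0\}$. For this design we replace $t_i$ in \eqref{eq:index} by $\e[E_i]+\e[V_i]+\e[R_i]$, again assumed positive and finite.

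\begin{theorem}[Vlasiou and Yechiali]\label{th:central}
In the system with a central point, for every $n$ and $J$, an order of the queues in $J$ maximises $\e[\theta]$ if and only if the index
$$
r_i=\frac{\lambda_i p_i}{\e[E_i]+\e[V_i]+\e[R_i]}
$$
is non-decreasing along it.
\end{theorem}

\begin{proof}
Nobody is served outside $J$. Apply the preceding proof to the queues in $J$, adding $E_i$ to the data that determine the number of local customers served at queue $i$.
\end{proof}

\section{Dynamic control within a tour}\label{s:dynamic}
The initial state is of no help in ordering the visits, and one may ask whether later observations are. Consider either design, with $J=\{1,\ldots,N\}$ in the first. A \emph{dynamic policy} chooses, before each leg, one of the queues in $J$ not yet visited, until none is left. The choice may depend on $n$, on all arrivals so far, on the travel, visit and service times of the completed legs, and on an independent randomisation. It may use no other information. The relation $k\prec i$ is now a random event. Let $\theta^*$ be the expected throughput of an optimal fixed order, that is, the right-hand side of \eqref{eq:count} for the queues in $J$.

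\begin{theorem}\label{th:dynamic}
In either design, every dynamic policy satisfies
\begin{equation}\label{eq:loss}
\theta^*-\e[\theta]=\sum_{i,k\in J:\ r_k>r_i}t_i t_k\,(r_k-r_i)\,\p[k\prec i].
\end{equation}
Consequently, a dynamic policy maximises $\e[\theta]$ if and only if, with probability one, it visits the queues of $J$ in non-decreasing order of their indices.
\end{theorem}

The reason is that the order within a pair is settled as soon as the first of its two legs begins. At that moment nothing that affects the yield of the pair has been observed.

\begin{proof}
For a possibly empty sequence $\sigma$ of distinct queues in $J$ and a further queue $k\in J$, let $H(\sigma,k)$ be the event that the tour begins with $\sigma$ followed by $k$. Let $T_\sigma$ be the sum of the lengths of the legs in $\sigma$; it is independent of the arrival processes. The event $H(\sigma,k)$ is determined by the randomisation, the travel, visit and service times of the legs in $\sigma$, and the arrivals up to $T_\sigma$. Poisson processes have stationary independent increments. Hence, conditionally on any such event of positive probability, the arrivals timed from $T_\sigma$ and the travel, visit and service times of the legs outside $\sigma$ retain their original joint law.

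For fixed $i$, the events $H(\sigma,i)$ partition the sample space. Given any of them, the number of local customers served at queue $i$ has the same law as under a fixed order. So the local customers again contribute $c$.

For fixed $k\neq i$, the event $\{k\prec i\}$ is the disjoint union of the events $H(\sigma,k)$ with $i$ not in $\sigma$. On each of them, the yield of the pair $\{i,k\}$ is the number of customers who join queue $i$ during leg $k$ and whose service time is at most $V_i$. This number is unaffected by later decisions, and its conditional mean is $\lambda_i t_k p_i=t_i t_k r_i$. Therefore
$$
\e[\theta]=c+\sum_{\{i,k\}}t_i t_k\bigl(r_i\,\p[k\prec i]+r_k\,\p[i\prec k]\bigr).
$$
Subtracting this from $\theta^*$ and using $\p[k\prec i]+\p[i\prec k]=1$ gives \eqref{eq:loss}. The sum in \eqref{eq:loss} is non-negative, and it vanishes exactly when $\p[k\prec i]=0$ whenever $r_k>r_i$.
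\end{proof}

Index rules for Hamiltonian tours go back to Browne and Yechiali~\cite{browne}, who optimised the cycle length of single-server systems and obtained indices that depend on the initial state. Van der Wal and Yechiali~\cite{wal} studied tours for service in batches of unlimited size, with expected weighted throughput among their objectives. In scheduling, Smith's rule~\cite{smith} says that a sequence of jobs on one machine minimises the total weighted completion time if and only if the ratios of weight to processing time are non-increasing along it. Up to an additive constant, the first sum in \eqref{eq:count} is this objective for weights $\lambda_i p_i$ and processing times $t_i$. Here it is maximised, which reverses the order. For a fixed order, \eqref{eq:loss} corresponds to the sum over inverted pairs in \cite[Definition~1 and Lemma~9]{lm}.

Theorem~\ref{th:dynamic} is not in \cite{vy}, but it too has a classical analogue in scheduling, namely the optimality of the ratio rule for random processing times, which goes back to Rothkopf~\cite{rothkopf}. The independence of a non-anticipating decision from the times not yet observed is a standard tool in that area; see M\"ohring, Schulz and Uetz~\cite{msu}.

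\end{document}
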